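# Limits of Attraction in High-Dimensional Hierarchical Local Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Hierarchical local regression (HLR) pulls a kernel average towards a parametric surface, and is intended for sparse data in many dimensions. We find the limit of its prediction error as the dimension grows. The setting is a tapered product kernel, a uniform Poisson design, unit Gaussian noise and a nearly locally constant response, in the range where windows hold exponentially many observations but local regression is still inconsistent. Kernel and sample size then enter through one index $s\in(0,1)$. No choice of the two variance constants improves on the surface, in the limit, unless the mean squared error of the surface exceeds $(1-s)/(1+s)$. This threshold is sharp. A constant mixture improves at every positive error level, and is optimal among all rules whose attraction is nonincreasing in the total kernel weight. When the parameters are fitted by the HLR criterion, on shifted grids or on kernels centered at the observations, the predictor collapses to the surface below a critical sample size exponent and to local regression above it. We compute the critical exponents. They do not depend on the quality of the surface.

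**Keywords:** Hierarchical local regression, Lower bounds, Curse of dimensionality, Empirical Bayes, Stable laws.

## 1 Introduction

Sadegh & Öjelund (n.d.) proposed HLR as a compromise between a parsimonious global model and the kernel estimator of Nadaraya (1964) and Watson (1964). Kernel weights are read as precisions, the local level is given a Gaussian prior centered on a parametric attraction surface, and the global parameters maximize a sum of local marginal log-likelihoods. A predictor of the same form appears in the local Bayesian regression of Hjort (2026). Two properties motivate the method. The attraction weakens as kernel weight accumulates near the point of interest, and a fitted variance adjusts it to the quality of the global model. The benefit is expected to be greatest for sparse, high-dimensional data. The theory supplied by Sadegh & Öjelund concerns convergence of the criterion and does not address prediction error.

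Much is known about the weights themselves. Sums of exponentially many random products can be dominated by a few terms, as in the random energy model of Derrida (1981), and then have stable limits (Ben Arous, Bogachev, & Molchanov, 2005; Cranston & Molchanov, 2005). The normalized jumps of a stable law are also well understood (Perman, Pitman, & Yor, 1992). The phenomenon limits importance sampling (Chatterjee & Diaconis, 2018), and Biroli & Mézard (2024) describe it for kernel density estimates. Our Lemma 1 is a form of these known facts. In survey sampling, Pfeffermann, Skinner, Holmes, Goldstein, & Rasbash (1998) studied the bias that unequal weights cause in variance components, and ways of rescaling the weights.

The present paper determines what attraction can achieve in this situation. A large total weight tends to signal one dominant observation, and hence a *noisier* average, so HLR relaxes its attraction in the wrong windows. We obtain the limiting loss simultaneously for all tunings and deduce a sharp threshold below which no tuning is of use. We then locate the global maximizers of the HLR criterion, with overlapping windows, and show that the fitted attraction ignores the quality of the global model. To our knowledge these are the first lower bounds for HLR. They are bounds on the method and on a class of its extensions, not on all estimators.

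Section 2 gives the assumptions and results. Section 3 applies them to the triangular kernel and considers changes to the weights. Section 4 concludes, and the appendix contains the proofs.

## 2 Motivation and Formulation

The data are $y_i=\phi(x_i)+\epsilon_i$, where the $\epsilon_i$ are independent $\mathcal N(0,1)$ variables, independent of the design. For a weight function $w$, put

$$W(x)=\sum_i w(x_i-x),\qquad \bar y(x)=\frac{\sum_i w(x_i-x)y_i}{W(x)},\qquad Y(x)=\frac{\sum_i w(x_i-x)^2}{W(x)^2},$$

with $\bar y=Y=0$ when $W=0$. Thus $\bar y$ is the kernel estimator and $Y$ is its variance given the design. With surface $f(x;\theta)$ and variance constants $\sigma^2$ and $\eta^2$, the HLR predictor is

$$\hat\phi(x)=f(x;\theta)+\frac{W(x)}{\lambda+W(x)}\{\bar y(x)-f(x;\theta)\},\qquad \lambda=\sigma^2/\eta^2. \tag{2.1}$$

The values $\lambda=0$ and $\lambda=\infty$ stand for the kernel estimator and the surface.

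**Local assumptions:** The explanatory variable ranges over the torus $(\mathbb R/\mathbb Z)^d$, and all limits are taken as $d\to\infty$. The window at $x$ is the cube of side $h$ centered at $x$. On it,

$$w(u)=\prod_{l=1}^d k(u_l/h),$$

where $k$ is a fixed bounded probability density on $[-\frac12,\frac12]$ with its maximum at $0$. This is the normalization prescribed for HLR. We assume that $k$ is *tapered*, meaning that $\log k(\xi)$ has a density and a finite mean when $\xi$ is uniform on $[-\frac12,\frac12]$. The triangular, Epanechnikov and tricube kernels qualify; the flat kernel does not.

The design is a Poisson process of constant intensity $N$, so a window holds $n=Nh^d$ observations on average. We study the sparse range

$$d^{-1}\log n\to R,\qquad 0<R<K:=\int k\log k .$$

For $\alpha>0$ define

$$\Lambda(\alpha)=\log\int k^\alpha,\qquad r(\alpha)=\alpha\Lambda'(\alpha)-\Lambda(\alpha).$$

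The function $\Lambda$ is strictly convex with $\Lambda(0+)=\Lambda(1)=0$, and $r$ increases from $0$ to $K$ on $(0,1)$. The index $s\in(0,1)$ is defined by

$$r(s)=R. \tag{2.2}$$

We take $1/h$ to be an integer and $h\le h_0$, where $h_0\in(0,1/3]$ is a sufficiently small constant depending only on $k$ and $R$. The bandwidth may be fixed or tend to zero. Finally, the locally constant model is assumed adequate: the oscillation of $\phi$ over any window is at most $\omega$, with $\omega\to0$. This holds, for example, if $\phi$ is constant, or if it is 1-Lipschitz in the maximum norm and $h\to0$.

**Global assumptions:** The parameter $\theta$ ranges over a fixed compact subset of $\mathbb R^p$. The functions $\phi$ and $f$ may change with $d$. They are bounded, and $f$ is Lipschitz in $\theta$, uniformly in $x$ and $d$. With $\|\cdot\|$ the $L^2$ norm on the torus, the loss of a predictor and the error of the surface are

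$$\ell(\hat\phi)=\|\hat\phi-\phi\|^2,\qquad \Delta^2(\theta)=\|f(\cdot;\theta)-\phi\|^2 .$$

**Asymptotic behavior:** We treat (2.1) together with every rule that shares its qualitative property. For a scale $b>0$ and a nondecreasing function $A:[0,\infty)\to[0,1]$, let

$$\hat\phi_{\theta,A}(x)=f(x;\theta)+A\big(W(x)/b\big)\{\bar y(x)-f(x;\theta)\}. \tag{2.3}$$

The attraction is $1-A$. HLR with $\lambda=tb$ corresponds to $A_t(z)=z/(t+z)$.

Let $Z$ be the positive stable variable with $Ee^{-uZ}=e^{-u^s}$, and let $U$ be independent of $Z$ and uniform on $(0,1)$. Define

$$\rho(\Delta^2,A)=\Delta^2\,E\{1-A(Z)\}^2+(1-s)\,E\{A(Z/U)^2\}. \tag{2.4}$$

**Proposition 1** Under the local and global assumptions there are nonrandom scales $b=b_d$, with $d^{-1}\log b\to\Lambda'(s)$, such that

$$\sup_{\theta,A}\big|\ell(\hat\phi_{\theta,A})-\rho(\Delta^2(\theta),A)\big|\to0$$

in probability. For the HLR rule,

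$$\rho(\Delta^2,A_t)=\Delta^2\,E\Big(\frac{t}{t+Z}\Big)^2+(1-s)\,E\frac{Z}{t+Z}. \tag{2.5}$$

**Proof:** Given in the appendix.

The kernel estimator has limiting loss $1-s$. Multiplying it by a constant reduces its variance by the *square* of that constant. In (2.5), the variance is reduced only by the *first power* of the mean multiplier. This is the source of the next result.

**Prediction:** Since Proposition 1 is uniform, it covers tuning by likelihood, by validation, or by an oracle that knows $\phi$.

**Proposition 2** Under the same assumptions, the following hold.

(a) For any $\hat\theta$ and $\hat\lambda\in[0,\infty]$, however chosen, the predictor (2.1) satisfies

$$\ell(\hat\phi)\ge\min\Big\{\Delta^2(\hat\theta),\ \frac{1-s}{1+s}\Big\}-o_P(1). \tag{2.6}$$

The threshold is sharp. If $\Delta^2(\theta)\to\Delta^2>(1-s)/(1+s)$, then some nonrandom sequence $\lambda$ gives a limiting loss below $\Delta^2$.

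(b) For any $\hat\theta$ and any nondecreasing $\hat A$, however chosen, the predictor (2.3) satisfies

$$\ell(\hat\phi)\ge\frac{(1-s)\Delta^2(\hat\theta)}{1-s+\Delta^2(\hat\theta)}-o_P(1). \tag{2.7}$$

A constant $A$ attains this bound. If $\Delta^2(\theta)\to\Delta^2>0$, then the best limiting loss of (2.1) at $\theta$ is strictly larger.

(c) If $f$ is constant and $\lambda\in(0,\infty)$ is nonrandom, the threshold needs neither smoothness nor a small bandwidth. For all $h\le1$ and all square integrable $\phi$ with $\Delta^2=\|f-\phi\|^2\le(1-s)/(1+s)$, the predictor (2.1) satisfies $E\ell(\hat\phi)\ge\Delta^2-o(1)$, uniformly in $h$, $\phi$ and $\lambda$.

**Proof:** Given in the appendix.

**Estimation of the global parameters:** Let $S$ be the set of kernel centers. At the $j$th center, let $n_j$ be the number of observations in the window, $w_{ij}$ their weights, and $W_j$, $\bar y_j$, $f_j$ the values of $W$, $\bar y$, $f$. Put

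$$V_j=\sum_i w_{ij}(y_i-\bar y_j)^2,\qquad z_j=\bar y_j-f_j,\qquad A_j=\frac{W_j}{\lambda+W_j}.$$

Integrating out the local effects shows that the criterion $J$ of Sadegh & Öjelund is given, up to a constant, by

$$-2J=\sum_{j\in S}\Big\{n_j\log\sigma^2+\log\Big(1+\frac{W_j}{\lambda}\Big)+\frac{V_j+\lambda A_jz_j^2}{\sigma^2}\Big\}, \tag{2.8}$$

where $\lambda A_j=W_j$ at $\lambda=\infty$. It is maximized over $\theta$, $\sigma>0$ and $\eta\ge0$.

We consider two of their placement schemes. In the *grid* scheme, $S$ consists of any finite number of shifted copies of the grid with spacing $h$, the shifts being independent of the data. In the *observation* scheme, $S$ is the set of design points. Define critical indices by

$$\Lambda(s_{\rm grid})+(1-s_{\rm grid})\Lambda'(s_{\rm grid})=2\Lambda(\tfrac12),\qquad \Lambda'(s_{\rm obs})=0. \tag{2.9}$$

Each equation has a unique root in $(0,1)$, and $s_{\rm grid}<\frac12$.

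**Proposition 3** Adopt the local and global assumptions and either placement scheme, and let $s^*$ be its critical index. With probability tending to one, $J$ has a maximizer. For any choice of maximizer the following hold in probability.

(a) If $s<s^*$, then $\|\hat\phi-f(\cdot;\hat\theta)\|\to0$ and $\ell(\hat\phi)-\Delta^2(\hat\theta)\to0$.

(b) If $s>s^*$, then $\|\hat\phi-\bar y\|\to0$ and $\ell(\hat\phi)\to1-s$.

(c) In the grid scheme, $\hat\sigma^2\to0$ exponentially fast in $d$. In the observation scheme, $\hat\sigma^2\to2$ and $\hat\eta^2-\Delta^2(\hat\theta)\to1$.

**Proof:** Given in the appendix.

Neither $\phi$ nor $f$ appears in (2.9). Above the critical index HLR discards even an exactly correct surface. Below it, HLR keeps the surface however poor it is.

**Remark 1** Better estimates of the variances would not remove the switch. By Proposition 1, every $\lambda$ with $\log\lambda=o(d)$ gives the loss of the surface for $s<s_{\rm obs}$ and that of the kernel estimator for $s>s_{\rm obs}$. This includes the natural values $\sigma^2=1$ and $\eta^2=\Delta^2$, for fixed $\Delta^2>0$. The critical exponent $r(s_{\rm obs})=-\min\Lambda$ is the Chernoff information between $k$ and the uniform density.

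**Remark 2** Nor would another common normalization of the weights help. Multiplying all weights and $\sigma^2$ by the same number changes (2.8) by a constant and leaves (2.1) unchanged. Once $\sigma$ is fitted, the predictions do not depend on the normalization.

## 3 Applications

### 3.1 The triangular product kernel

Both numerical studies of Sadegh & Öjelund use the triangular kernel, which in our scaling is $k(u)=2(1-2|u|)$. Here

$$\Lambda(\alpha)=\alpha\log2-\log(1+\alpha),\qquad R=\log(1+s)-\frac{s}{1+s},\qquad K=\log 2-\tfrac12\approx0.193 .$$

Solving (2.9) gives $s_{\rm grid}\approx0.276$ and $s_{\rm obs}=1/\log2-1\approx0.443$. The corresponding values of $R$ are about $0.0275$ and $0.0597$.

Suppose that the surface is known and exactly correct. In the grid scheme the limiting loss of HLR is zero until $n$ reaches about $1.028^d$. It then jumps to 72% of the noise variance, and returns to zero only as $n$ approaches $1.213^d$. In the observation scheme the jump occurs near $1.061^d$ and reaches 56%. Exponentially more data can therefore make a consistent predictor inconsistent.

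Table 1 compares the predictors at $s=\frac12$, that is, at $n\approx1.075^d$.

| Predictor | $\Delta^2=0$ | $\Delta^2=1/3$ |
|---|---|---|
| Surface alone | 0 | 1/3 |
| Kernel estimator | 1/2 | 1/2 |
| HLR fitted by (2.8), either scheme | 1/2 | 1/2 |
| HLR with the best $\lambda$ | 0 | 1/3 |
| Best constant mixture | 0 | 1/5 |

Table 1: Limiting losses for the triangular kernel at $s=\frac12$, with a fixed surface.

### 3.2 Changing the weights

The bound (2.7) can be beaten by rescaling each window separately. Following one of the scalings of Pfeffermann et al. (1998), make the weights sum to the effective sample size $1/Y$. Fix $\theta$ with $\Delta^2(\theta)\to\Delta^2>0$ and take $\lambda=1/\Delta^2$. The multiplier in (2.1) becomes $\Delta^2/(\Delta^2+Y)$, and conditioning on the design gives the expected loss

$$E\frac{\Delta^2Y}{\Delta^2+Y}+o(1).$$

By Lemma 1, $EY\to1-s$ and the covariance of $Y$ with $1\{W>b\}$ has a positive limit. The variance of $Y$ therefore stays away from zero. Since $y\mapsto\Delta^2y/(\Delta^2+y)$ is strongly concave on $[0,1]$, the expected loss stays strictly below the bound in (2.7).

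A flat kernel on the same window has $Y\to0$, and is consistent under our assumptions. It does so by smoothing more widely: its second moment is twice that of the triangular kernel. A flat kernel with the *same* second moment has $2^{-d/2}n$ observations per window on average. Since $K<\frac12\log2$, that number tends to zero throughout the sparse range of the triangular kernel.

## 4 Conclusion

For tapered product kernels in the sparse high-dimensional range, we have found how far HLR can be improved by tuning, and how far by any monotone change of its attraction rule. Tuning gains nothing over the surface until the error of the surface passes $(1-s)/(1+s)$. Among monotone rules, it is best to ignore the total weight. The likelihood criterion selects either the surface or the kernel estimator, on grounds unrelated to their accuracy.

The results are asymptotic in $d$ and make no claim about the two- and four-dimensional studies of Sadegh & Öjelund. The behavior at $s=s^*$ remains open, as do local polynomial models of higher order and fitting with variance functions or nonuniform designs.

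## References

Ben Arous, G., Bogachev, L. V., & Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probability Theory and Related Fields*, **132**, 579–612.

Biroli, G. & Mézard, M. (2024). Kernel density estimators in large dimensions. arXiv:2408.05807.

Chatterjee, S. & Diaconis, P. (2018). The sample size required in importance sampling. *Annals of Applied Probability*, **28**, 1099–1135.

Cranston, M. & Molchanov, S. (2005). Limit laws for sums of products of exponentials of iid random variables. *Israel Journal of Mathematics*, **148**, 115–136.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, **24**, 2613–2626.

Hjort, N. L. (2026). Local Bayesian regression. arXiv:2602.22203.

Last, G. & Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.

Nadaraya, E. A. (1964). On estimating regression. *Theory of Probability and Its Applications*, **9**, 141–142.

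Perman, M., Pitman, J., & Yor, M. (1992). Size-biased sampling of Poisson point processes and excursions. *Probability Theory and Related Fields*, **92**, 21–39.

Petrov, V. V. (1965). On the probabilities of large deviations for sums of independent random variables. *Theory of Probability and Its Applications*, **10**, 287–298.

Pfeffermann, D., Skinner, C. J., Holmes, D. J., Goldstein, H., & Rasbash, J. (1998). Weighting for unequal selection probabilities in multilevel models. *Journal of the Royal Statistical Society B*, **60**, 23–40.

Sadegh, P. & Öjelund, H. (n.d.). Hierarchical local regression. Manuscript, Technical University of Denmark.

Watson, G. S. (1964). Smooth regression analysis. *Sankhyā A*, **26**, 359–372.

## Appendix: proofs of the propositions

Write $w$ for the weight of a uniformly distributed point of a window, and put $m(u)=nP(w>u)$. The number of weights exceeding $u$ in a fixed window is Poisson with mean $m(u)$. Constants $C$ do not depend on $d$.

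We use two published tools. First, $\log w$ is a sum of $d$ i.i.d. nonlattice variables with finite mean and cumulant function $\Lambda$. The theorem of Petrov (1965) therefore gives

$$P\{\log w>d\Lambda'(\alpha)\}=\frac{1+o(1)}{\alpha\sqrt{2\pi d\Lambda''(\alpha)}}\,e^{-d\,r(\alpha)}, \tag{A.1}$$

uniformly for $\alpha$ in compact subsets of $(0,\infty)$.

The second is the Mecke formula (Last & Penrose, 2017, Chapter 4). The expectation of a sum over points, or over ordered pairs of distinct points, of a Poisson process equals the integral against the intensity of the expected summand, computed with those points added to the process.

**Lemma 1** There are scales $b$ with $d^{-1}\log b\to\Lambda'(s)$ such that, for a fixed window and uniformly in $z\ge0$,

$$P(W>zb)\to P(Z>z),\qquad E[Y\,1\{W>zb\}]\to(1-s)P(Z/U>z).$$

**Proof:** Choose $b_0$ with $m(b_0)=1$. By (A.1), $m(e^{d\Lambda'(\alpha)})$ tends to infinity for $\alpha<s$ and to zero for $\alpha>s$. Hence $b_0=e^{d\Lambda'(s_d)}$ with $s_d\to s$.

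If $zb_0=e^{d\Lambda'(\alpha)}$, then $r'(\alpha)=\alpha\Lambda''(\alpha)$ gives $d\{r(\alpha)-r(s_d)\}=\tilde\alpha\log z$ for some $\tilde\alpha$ between $\alpha$ and $s_d$. By (A.1), therefore, $m(zb_0)\to z^{-s}$ for each fixed $z>0$.

Fix $s'\in(s,1)$. For large $d$, the same calculation gives $m(zb_0)\le Cz^{-s'}$ whenever $z\le1$ and $zb_0\ge e^{d\Lambda'(s/2)}$. All smaller $z$ are exponentially small in $d$, and for them Markov's inequality gives

$$m(zb_0)\le ne^{d\Lambda(s)}(zb_0)^{-s}=e^{o(d)}z^{-s}\le z^{-s'}.$$

For $z\ge1$ we have $m(zb_0)\le1$. Dominated convergence now yields

$$nE(1-e^{-uw/b_0})=\int_0^\infty ue^{-uz}m(zb_0)\,dz\to\Gamma(1-s)u^s$$

for $u>0$, together with the derivatives in $u$. Set $b=\Gamma(1-s)^{1/s}b_0$ and $\Phi(u)=nE(1-e^{-uw/b})$. Then $Ee^{-uW/b}=e^{-\Phi(u)}\to e^{-u^s}$, so $W/b$ converges in law to $Z$. By the Mecke formula,

$$E\big[Y(W/b)^2e^{-uW/b}\big]=-\Phi''(u)e^{-\Phi(u)}\to s(1-s)u^{s-2}e^{-u^s}. \tag{A.2}$$

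Since $Y\le1$, the measures $E[Y1\{W/b\in\cdot\}]$ are tight on $(0,\infty)$. Any subsequential limit $\nu$ has $\int z^2e^{-uz}\nu(dz)$ equal to the limit in (A.2), and this determines $\nu$. For bounded measurable $G$,

$$E\,G(Z/U)=E\Big[Z\int_Z^\infty G(z)z^{-2}\,dz\Big]. \tag{A.3}$$

With $G(z)=z^2e^{-uz}$ this equals $u^{-1}E[Ze^{-uZ}]=su^{s-2}e^{-u^s}$. Thus $\nu$ is $1-s$ times the law of $Z/U$. Both limit laws are continuous, so the convergence is uniform in $z$. ∎

### Proof of Proposition 1

Put $g=f(\cdot;\theta)-\phi$, and let $\bar\epsilon(x)$ be the kernel average of the noise. Given the design, $\bar\epsilon(x)$ is $\mathcal N(0,Y(x))$. On a nonempty window the prediction error is within $\omega$ of $(1-A)g+A\bar\epsilon$. On empty windows the error is bounded, and their centers have expected measure $e^{-n}$. Since $\|\bar\epsilon\|=O_P(1)$, we have, uniformly in $\theta$ and $A$,

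$$\ell=\int\big\{(1-2A+A^2)g^2+2(A-A^2)g\bar\epsilon+A^2\bar\epsilon^2\big\}\,dx+o_P(1), \tag{A.4}$$

where $A$ is evaluated at $W(x)/b$.

For $H=g^2$, $\bar\epsilon^2$ and $g\bar\epsilon$, consider

$$I_H(z)=\int H(x)1\{W(x)>zb\}\,dx .$$

Fix $z$ and $\theta$. By Lemma 1, the three expectations are within $o(1)$ of $\Delta^2(\theta)P(Z>z)$, $(1-s)P(Z/U>z)$ and $0$. The integrands have bounded second moments and are independent at points with disjoint windows. The variances are therefore $O((2h)^d)$, which tends to zero.

To obtain uniformity in $z$, partition $[0,\infty)$ into finitely many intervals that have small probability under the laws of both $Z$ and $Z/U$. The first two integrals are monotone in $z$. The increments of the third are bounded by those of the first two, because $2|g\bar\epsilon|\le g^2+\bar\epsilon^2$. The same bounds cover the indicators $1\{W\ge zb\}$. Uniformity in $\theta$ follows from a finite net and the Lipschitz assumption.

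Any nondecreasing $G$ with values in $[0,1]$ is the mixture $\int_0^1 1\{G>a\}\,da$ of indicators of half-lines. Applying this to $1$, $A$ and $A^2$ in (A.4) proves the first assertion. Finally, (A.3) gives

$$E\{A_t(Z/U)^2\}=E\Big[Z\int_Z^\infty\frac{dz}{(t+z)^2}\Big]=E\frac{Z}{t+Z}, \tag{A.5}$$

which proves (2.5). ∎

### Proof of Proposition 2

(a) Let $0<t<\infty$, $B=t/(t+Z)$ and $q(v)=1-e^{-(v/t)^s}$. Writing $B$ and $B^2$ as Laplace integrals gives

$$1-EB=\int_0^\infty e^{-v}q(v)\,dv,$$

$$1-EB^2=\int_0^\infty ve^{-v}q(v)\,dv=\int_0^\infty e^{-v}\{q(v)+vq'(v)\}\,dv .$$

The inequality $xe^{-x}\le1-e^{-x}$ shows that $vq'\le sq$. Hence

$$1-EB^2\le(1+s)(1-EB).$$

As $t\to\infty$, $t^sq(v)$ tends to $v^s$ and is bounded by it. Thus $(1-EB^2)/(1-EB)\to\Gamma(2+s)/\Gamma(1+s)=1+s$. By (2.5),

$$\rho(\Delta^2,A_t)-\Delta^2=(1-s)(1-EB)-\Delta^2(1-EB^2).$$

This is nonnegative for all $t$ exactly when $\Delta^2\le(1-s)/(1+s)$. The endpoints $t=0,\infty$ follow by continuity. Since $\rho$ is nondecreasing in $\Delta^2$, Proposition 1 gives (2.6) and its sharpness.

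(b) Since $Z/U\ge Z$ and $A$ is nondecreasing,

$$\rho(\Delta^2,A)\ge E\big[\Delta^2\{1-A(Z)\}^2+(1-s)A(Z)^2\big]\ge\frac{(1-s)\Delta^2}{1-s+\Delta^2}.$$

The constant $A=\Delta^2/(1-s+\Delta^2)$ gives equality, and equality requires $A(Z)$ to have this value almost surely. When $\Delta^2>0$, no $A_t$ with $t\in[0,\infty]$ does so. As $\rho(\Delta^2,A_t)$ is continuous on this compact interval, its minimum is strictly larger. Now apply Proposition 1.

(c) Let $g=\phi-f$, $p_i=w(x_i-x)/(\lambda+W)$ and $a=\sum_ip_i=W/(\lambda+W)$. The error at $x$ is

$$\sum_ip_i\{g(x_i)+\epsilon_i\}-g(x).$$

By the Mecke formula and the identity $c^{-2}=\int_0^\infty ve^{-vc}dv$,

$$E\sum_{i\ne i'}p_ip_{i'}g(x_i)g(x_{i'})=\int_0^\infty ve^{-v\lambda}E[e^{-vW}]\Big\{N\!\int w(u)e^{-vw(u)}g(x+u)\,du\Big\}^2dv\ \ge0 .$$

The law of the relative positions $x_i-x$ does not depend on $x$. After integration over $x$, the diagonal terms therefore contribute $(1+\Delta^2)E[a^2Y]$. The cross term with $g(x)$ contributes at least $-2\Delta^2Ea$, because $\int g(x)g(x+u)\,dx\le\Delta^2$ for every $u$.

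Lemma 1, the mixture representation of monotone functions and (A.5) give $E[a^2Y]=(1-s)Ea+o(1)$ uniformly in $\lambda$. The joint law of $W$ and $Y$ depends on $h$ only through $n$. Hence

$$E\ell\ge\Delta^2+\{1-s-(1+s)\Delta^2\}\,Ea-o(1),$$

which proves the claim. ∎

### Proof of Proposition 3

**Step 1: deterministic bounds.** Write $\langle\cdot\rangle$ for the average over the centers, and put $\bar n=\langle n_j\rangle$ and $\mu=\langle V_j\rangle/\bar n$. We work on the event $\mu>0$, whose probability tends to one. Let

$$Q=\langle V_j\rangle+\langle\lambda A_jz_j^2\rangle .$$

For given $\theta$ and $\lambda$, (2.8) is minimized by $\sigma^2=Q/\bar n$. It remains to minimize

$$F(\theta,\lambda)=\bar n\log Q+\langle\log(1+W_j/\lambda)\rangle .$$

This function is continuous for $\lambda\in(0,\infty]$ and tends to infinity, uniformly in $\theta$, as $\lambda\to0$. A minimizer therefore exists.

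Evaluate $z_j$ at $\hat\theta$, and put $D=\langle z_j^2\rangle+\log(1+\langle W_j\rangle/\mu)$. Jensen's inequality and $\log(1+x)\le x$ give

$$F(\hat\theta,\mu)\le\bar n\log\langle V_j\rangle+D .$$

Since $F\ge\bar n\log Q$, the minimizer satisfies $Q\le\langle V_j\rangle e^{D/\bar n}$. Whenever $D\le\bar n$, it follows that

$$\mu\le\hat\sigma^2\le\mu e^{D/\bar n},\qquad \langle\hat\lambda A_jz_j^2\rangle\le2D\mu . \tag{A.6}$$

If $\hat\lambda<\infty$, then $\partial F/\partial\lambda=0$ there. Using $\partial(\lambda A_j)/\partial\lambda=A_j^2$, this reads

$$\hat\lambda\langle A_j^2z_j^2\rangle=\hat\sigma^2\langle A_j\rangle . \tag{A.7}$$

In (A.6) and (A.7), $A_j$ is evaluated at $\hat\lambda$.

**Step 2: concentration.** For nonrandom $\theta$ and $\lambda$, let $H_j$ be any of $1$, $n_j$, $W_j$, $V_j$, $\bar\epsilon_j^2$, $z_j^2$, $A_j$, $A_jz_j^2$. Each is at most $Ck(0)^d\{1+\sum_i(1+\epsilon_i^2)\}$, where the sum runs over the window.

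In the grid scheme, condition on the shifts. One grid has $h^{-d}$ independent windows. By Minkowski's inequality over the grids, $\langle H_j\rangle$ has variance $O((C_1h)^d)$, where $C_1$ depends only on $k$ and $R$.

In the observation scheme, group the centers into the $h^{-d}$ cells of one grid. The sum over a cell depends on the data in at most $3^d$ cells, so it is independent of each of the other sums except at most $5^d$. Its second moment is at most $Ck(0)^{2d}(3^dn)^4$. Thus $N^{-1}\sum_jH_j$ also has variance $O((C_1h)^d)$, after enlarging $C_1$. By the Mecke formula, its mean is the expectation of $H$ for a uniformly located window with one observation added at its center.

A sufficiently small $h_0$ makes these variances decay at any prescribed exponential rate. In both schemes $\bar n/n\to1$ and $\sup_\theta\langle z_j^2\rangle=O_P(1)$. Also,

$$|z_j^2(\theta)-z_j^2(\theta')|\le C|\theta-\theta'|(1+|\bar\epsilon_j|).$$

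A finite net therefore makes the $o_P(1)$ approximations of $\langle z_j^2\rangle$ and $\langle A_jz_j^2\rangle$ uniform in $\theta$.

For later use, write a window's residual sum as

$$V=\frac1{2W}\sum_{i\ne i'}w_iw_{i'}(y_i-y_{i'})^2 .$$

With $T=W(1-Y)$ and $w_{\max}$ the largest weight, this identity and $w_{\max}^2\le\sum_i w_i^2\le w_{\max}W$ give

$$ET\le EV\le(1+\omega^2/2)ET,\qquad W-w_{\max}\le T\le2(W-w_{\max}). \tag{A.8}$$

**Step 3: the grid scheme.** We have

$$W-w_{\max}=\int_0^\infty(\#\{i:w_i>u\}-1)_+\,du .$$

The integrand has mean $m-1+e^{-m}$, with $m=m(u)$. This lies between $\frac13\min(m,m^2)$ and $\min(m,m^2)$.

Put $\alpha=\max(s,\frac12)$ and $\gamma=\{R+\Lambda(\alpha)\}/\alpha$. We claim that

$$d^{-1}\log ET\to\gamma . \tag{A.9}$$

For the upper bound, $1\le1/\alpha\le2$ and Markov's inequality give

$$\min(m,m^2)\le m^{1/\alpha}\le\{ne^{d\Lambda(\alpha)}\}^{1/\alpha}/u .$$

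The integral over $e^{\gamma d}/n\le u\le k(0)^d$ is therefore at most $e^{\gamma d+o(d)}$. Smaller $u$ contribute at most $e^{\gamma d}$, and larger $u$ contribute nothing.

For the lower bound, take $u=e^{d\Lambda'(\alpha)}$. Since $m$ is nonincreasing and $r(\alpha)\ge R$, (A.1) gives

$$ET\ge\tfrac13u\min\{m(u),m(u)^2\}=\exp\big[d\{\Lambda'(\alpha)+2R-2r(\alpha)\}+o(d)\big].$$

The expression in braces equals $\gamma$ both for $\alpha=s$ and for $\alpha=\frac12$. This proves (A.9).

By Step 2 and (A.8), $d^{-1}\log\mu\to\gamma-R$ in probability. Hence $D=O_P(d)$, and (A.6) gives $\hat\sigma^2/\mu\to1$. The function $\beta\mapsto\{R+\Lambda(\beta)\}/\beta$ has derivative $\{r(\beta)-R\}/\beta^2$, so it increases strictly on $[s,1]$ to the value $R$. Thus $\gamma<R$, which proves (c) for this scheme.

Next compare $\mu$ with $b$. Put $\tau(\beta)=\Lambda(\beta)+(1-\beta)\Lambda'(\beta)$. Then

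$$d^{-1}\log\frac{\mu}{b}\to\begin{cases}2\Lambda(\frac12)-\tau(s),&s<\frac12,\\ -R,&s\ge\frac12 .\end{cases}$$

The function $\tau$ increases strictly on $(0,1)$. Strict convexity gives $\tau(0+)=\Lambda'(0+)<2\Lambda(\frac12)$, while $\tau(\frac12)-2\Lambda(\frac12)=r(\frac12)>0$. So $s_{\rm grid}$ is unique and lies in $(0,\frac12)$. The ratio $\mu/b$ is exponentially large for $s<s_{\rm grid}$ and exponentially small for $s>s_{\rm grid}$.

Fix $t\in(0,\infty)$ and evaluate $A_j$ at $\lambda=tb$. Conditioning on the design gives $E[A_jz_j^2]\ge E[A_jY_j]$. By Lemma 1 and Step 2 there is $c_t>0$ such that, with probability tending to one,

$$\langle A_j\rangle\ge c_t,\qquad \inf_\theta\langle A_jz_j^2\rangle\ge c_t .$$

Suppose that $s>s_{\rm grid}$. Since $\lambda A_j$ is nondecreasing in $\lambda$, the event $\hat\lambda\ge tb$ and (A.6) would imply $tbc_t\le2D\mu$. This has probability tending to zero. Hence $\hat\lambda/b\to0$.

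Suppose that $s<s_{\rm grid}$. Since $A_j$ is nonincreasing in $\lambda$, the event $\hat\lambda\le tb$ and (A.7) would imply $tb\langle z_j^2\rangle\ge\mu c_t$. This also has probability tending to zero. Hence $\hat\lambda/b\to\infty$.

**Step 4: the observation scheme.** The central observation has weight $w_0=k(0)^d$. The other observations have total weight $W'$, with

$$EW'=n,\qquad EW'^2=n^2+n\Big(\int k^2\Big)^d .$$

Because $R<K<\log k(0)$ and $\int k^2<k(0)$, we have $n=o(w_0)$ and $EW'^2=o(nw_0)$. Therefore $Y\ge\{w_0/(w_0+W')\}^2\to1$ in probability. Moreover,

$$2W'-\frac{2W'^2}{w_0}\le\frac{2w_0W'}{w_0+W'}\le T\le2W',$$

so $ET/n\to2$. Step 2 and (A.8) now give, in probability,

$$\mu\to2,\qquad \sup_\theta\big|\langle z_j^2\rangle-1-\Delta^2(\theta)\big|\to0 .$$

Again $D=O_P(d)$, and (A.6) gives $\hat\sigma^2\to2$.

Since $\lambda A_j\ge\frac12\min(\lambda,w_0)$, (A.6) also gives $\hat\lambda=O_P(d)$. Hence $\min_jA_j\to1$ at $\hat\lambda$. By (A.7),

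$$\hat\eta^2=\frac{\hat\sigma^2}{\hat\lambda}=\frac{\langle A_j^2z_j^2\rangle}{\langle A_j\rangle}=1+\Delta^2(\hat\theta)+o_P(1).$$

This completes (c) and shows that $\log\hat\lambda=O_P(1)$. Strict convexity and $\Lambda(0+)=\Lambda(1)=0$ give $\Lambda'$ a unique zero $s_{\rm obs}$ in $(0,1)$. As $d^{-1}\log b\to\Lambda'(s)$, we obtain $\hat\lambda/b\to\infty$ for $s<s_{\rm obs}$ and $\hat\lambda/b\to0$ for $s>s_{\rm obs}$.

**Step 5: the predictor.** Suppose that $\hat\lambda/b\to\infty$. For each fixed $t$, with probability tending to one,

$$\|\hat\phi-f(\cdot;\hat\theta)\|^2\le C\int A_t(W/b)^2(1+\bar\epsilon^2)\,dx .$$

By the argument for Proposition 1, the integral converges in probability to $E\{A_t(Z)^2\}+(1-s)E\{A_t(Z/U)^2\}$. This tends to zero as $t\to\infty$.

If instead $\hat\lambda/b\to0$, the same argument with $1-A_t$ and $t\to0$ gives $\|\hat\phi-\bar y\|\to0$. In both cases the stated loss follows from Proposition 1 and (2.5). ∎
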